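# Dimension-Free Convergence of Euler Particle Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Euler particle transport (EPT) takes forward Euler steps along the gradient of a density ratio fitted by least squares with a gradient penalty. We prove that this discrete iteration converges globally, with no regularity assumption on its iterates. Suppose that the target has Poincaré constant $C_P$ and a $\kappa$-Lipschitz score, and that the initial density ratio is at most $M$. With an explicit penalty and step schedule, the population iteration reaches total variation error $\varepsilon$ in $\mathrm{poly}(\kappa C_P,\log(M/\varepsilon))$ steps, in every dimension. A version that caps the ratio tolerates estimation errors and needs only a lower curvature bound. With decreasing noise added to the data, it applies to every compactly supported target and attains a sample error governed by the intrinsic dimension. The main tool is a descent inequality, obtained from the Alexandrov–Bakelman–Pucci argument, that remains valid when an Euler step is not injective.

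## 1 Introduction

Generative learning asks for a map that carries a simple reference distribution to a distribution known through samples. Particle methods build this map in stages. At each stage, a critic compares the current particles with the data, and the particles move along its gradient. EPT (Gao et al., 2020) is a basic example. Its residual maps come from linearizing the Monge–Ampère equation, and its critic is a gradient-penalized estimate of a density ratio.

Gao et al. give three separate bounds: exponential convergence of a continuous flow under geodesic convexity, a finite-horizon discretization error under a Lipschitz assumption on the velocities, and an $L^2$ error for the unpenalized ratio estimator. These do not combine into a convergence theorem. The velocity depends on the current density, whose regularity is unknown, and an Euler step may fold space and create singular mass. Without regularization, forward Euler can fail to approximate a Wasserstein gradient flow (Xu and Li, 2024).

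We analyze the discrete iteration directly. The starting point is that the linearized Monge–Ampère equation bounds the true Jacobian from one side, on a set whose image is the whole space. The gradient penalty gives pointwise control of exactly the differential operator in this bound.

We obtain three convergence results. The original population iteration reaches high accuracy in polylogarithmically many steps (Theorem 3.2). With a capped ratio, the squared error is bounded by an exponentially decaying term, a term linear in the step size, and an estimation term (Theorem 4.1). With noise injection, the target needs no density, connectedness or isoperimetry (Theorem 4.2). To our knowledge, these are the first global total variation guarantees for discrete EPT that do not assume regularity along the trajectory.

## 2 Euler particle transport with a gradient penalty

Until Section 4.3, the target $\nu$ has density $p=e^{-V}$ on $\mathbb R^m$, where $V$ is smooth and
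$$\nabla^2V\succeq-\kappa I,\qquad \kappa\ge0. \tag{2.1}$$
Write $\mathbb E$, $\mathrm{Var}$ and $\|\cdot\|_a$ for expectations, variances and norms under $\nu$. Put $L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{tL}$. A Poincaré constant is a number $C_P$ such that $\mathrm{Var}f\le C_P\mathbb E|\nabla f|^2$ for all $f\in H^1(\nu)$.

**The velocity field.** Let $\mu$ be the current law of the particles and $r$ its density ratio to $\nu$. For a penalty $\alpha>0$, the EPT critic minimizes
$$\mathbb E[R^2+\alpha|\nabla R|^2]-2\int R\,d\mu. \tag{2.2}$$
The Euler–Lagrange equation is $R-\alpha LR=r$, and the minimizer is
$$R=G\mu,\qquad G=(1-\alpha L)^{-1}=\int_0^\infty e^{-t}P_{\alpha t}\,dt. \tag{2.3}$$
Here $P_t\mu$ is the density with respect to $\nu$ of the diffusion generated by $L$ and started from $\mu$. We identify a function $f$ with the measure $f\nu$. The minimizer equals $r$ only when $r$ is constant, which corrects Lemma 4.1 of Gao et al. for $\alpha>0$.

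Formula (2.3) defines a critic for every finite measure, even when (2.2) is unbounded below. It satisfies $\mathbb E[G\mu]=\mu(\mathbb R^m)$. By interior elliptic regularity, $G\mu\in W^{1,1}_{\rm loc}$, and $Gf\in W^{2,a}_{\rm loc}$ for every $a<\infty$ when $f$ is bounded.

**The Euler iteration.** For the $\chi^2$-divergence, EPT with steps $s_k$ is
$$\mathcal T_k=\mathrm{id}-s_k\nabla R_k,\qquad \mu_{k+1}=(\mathcal T_k)_\#\mu_k. \tag{2.4}$$
*Population EPT* uses $R_k=G\mu_k$, with any Borel version of the gradient.

**Capping the ratio.** For $B\ge2$, *capped EPT* uses $G(r_k\wedge B)$, or an estimate of it. The two exact critics coincide whenever $\mu_k\le B\nu$.

**Error analysis.** Suppose that $\mu_0\le B\nu$ and that the critics are exact. For a constant step $s\le[8B(\kappa+1/\alpha)]^{-1}$, Theorem 4.1 shows that capped EPT satisfies
$$\mathrm{TV}(\mu_K,\nu)^2\le 2e^{-Ks/(4(\alpha+C_P))}\log B+40B(1+\log B)^2(\kappa+1/\alpha)\,s$$
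for every $K$. This bound involves neither the dimension nor any derivative of the ratios.

## 3 Descent inequalities associated with EPT

We first fix notation. Matrices carry the Hilbert–Schmidt norm $|\cdot|$, and $\mathrm{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$. For an arbitrary probability measure $\mu$, let $r$ be the density of its absolutely continuous part with respect to $\nu$. Set $r=\infty$ on a null set carrying its singular part.

**Definition.** For $B\ge2$, put $g=r\wedge B$. The *excess mass* and the *capped relative entropy* are
$$\beta_B(\mu)=1-\mathbb Eg,\qquad D_B(\mu)=D_B(\mu\|\nu)=\mathbb E[g\log g-g+1]+\beta_B(\mu)\log B.$$

Thus $D_B$ is the $f$-divergence whose generator is $x\log x-x+1$ up to $B$, continued by its tangent line.

**Lemma 3.1.** *We have*
$$D_B(\mu)=\sup_{0\le\psi\le B}\Big\{\int\log\psi\,d\mu-\mathbb E\psi+1\Big\},\qquad \beta_B(\mu)=\sup_{0\le\psi\le1}\Big\{\int\psi\,d\mu-B\,\mathbb E\psi\Big\}. \tag{3.1}$$
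*The first supremum is attained at $g$. The quantity $D_B$ is nondecreasing in $B$ and is at most $\min\{\mathrm{KL}(\mu\|\nu),1+\log B\}$. Moreover,*
$$\tfrac12\mathrm{TV}(\mu,\nu)^2\le D_B(\mu)\le\mathrm{Var}\,g+(1+\log B)\beta_B(\mu), \tag{3.2}$$
$$|D_B(\mu)-D_B(\tilde\mu)|\le3\sqrt{B\,\mathrm{TV}(\mu,\tilde\mu)}. \tag{3.3}$$

The next proposition is a weighted form of the classical Alexandrov–Bakelman–Pucci (ABP) argument.

**Proposition 3.1.** *Let $u\in W^{2,a}_{\rm loc}$ be bounded, where $a>m$. Put $\mathcal T=\mathrm{id}+\nabla u$ and $h=Lu+\frac\kappa2|\nabla u|^2$. Every Borel function $\psi\ge0$ satisfies*
$$\mathbb E\psi\le\mathbb E[\psi(\mathcal T)e^h].$$

**Theorem 3.1.** *Suppose also that $h$ is bounded. For every probability measure $\mu$,*
$$D_B(\mathcal T_\#\mu)\le D_B(\mu)-\mathbb E[gh]+B\,\mathbb E[e^h-1], \tag{3.4}$$
$$\beta_B(\mathcal T_\#\mu)\le\beta_B(\mu)+\mathbb E(g-Be^h)_++B\,\mathbb E[e^h-1]. \tag{3.5}$$

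No bound on $\nabla^2u$ is required, and $\mathcal T$ need not be injective. For a capped EPT step, the last term in (3.4) is of second order in the step size. The remaining obstacle is the excess mass, which may be concentrated on a very small set. Our main theorem shows that this mass stays exponentially small when $V$ has bounded Hessian, even though the critic is not capped.

**Theorem 3.2.** *There is a universal constant $C_0$ with the following property. Suppose that $-\kappa I\preceq\nabla^2V\preceq\kappa I$, that $\nu$ has Poincaré constant $C_P$, and that $\mu_0\le M\nu$ with $M\ge2$. For $0<\varepsilon\le1/2$, set*
$$Q=C_0(1+\kappa C_P)\log(M/\varepsilon),\qquad \alpha=4C_PQ,\qquad \eta=Q^{-9},$$
$$s_k=\frac{\alpha\eta}{\max\{2,Me^{-\eta k/8}\}}.$$
*After $K=\lceil100\eta^{-1}\log(M/\varepsilon)\rceil\le Q^{10}$ steps, population EPT satisfies*
$$\mathrm{TV}(\mu_K,\nu)\le\varepsilon.$$

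**Remark 3.1.** The target need not be log-concave, and the initial ratio need only be measurable. The logarithmic dependence on $M$ permits a cold start. For example, if $\kappa_0I\preceq\nabla^2V\preceq\kappa I$ with $\kappa_0>0$, the Gaussian $N(\arg\min V,I/\kappa)$ has ratio at most $(\kappa/\kappa_0)^{m/2}$. The step count is then polynomial in $m$, $\kappa/\kappa_0$ and $\log(1/\varepsilon)$. We have not optimized the exponent.

## 4 Inexact density-ratio fitting

### 4.1 Admissible critics

We return to the one-sided assumption (2.1) and put $A=1+\kappa\alpha$. A function $R\in W^{2,a}_{\rm loc}$, $a>m$, is *admissible for the cap $B$* if
$$0\le R\le B,\qquad \alpha|LR|\le B,\qquad \alpha|\nabla R|^2\le AB^2.$$
Its residual, error and dissipation are
$$z=R-\alpha LR-g,\qquad \delta=\mathbb E|z|,\qquad \mathcal I=\mathbb E[(\alpha LR)^2+\alpha|\nabla R|^2].$$

**Lemma 4.1.** *(i) If $0\le f\le B$, then $Gf$ is admissible. In particular, the exact capped critic is admissible with $\delta=0$.*

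*(ii) Let $R$ be admissible and $\mu'=(\mathrm{id}-s\nabla R)_\#\mu$. Put $\theta=s/\alpha$ and $\eta=B\theta$, and assume $\eta\le1/(8A)$. Then*
$$D_B(\mu')\le D_B(\mu)-\tfrac12\theta\mathcal I+2\eta\delta, \tag{4.1}$$
$$\beta_B(\mu')\le\beta_B(\mu)+2A\eta\theta\mathcal I+\eta\delta. \tag{4.2}$$

*(iii) If $\nu$ also has Poincaré constant $C_P$, and $\lambda=\alpha/(\alpha+C_P)$, then*
$$\mathrm{Var}\,g\le2\mathcal I/\lambda+4B\delta, \tag{4.3}$$
$$D_B(\mu')\le\Big(1-\frac{\theta\lambda}4\Big)D_B(\mu)+\frac{\theta\lambda}4(1+\log B)\beta_B(\mu)+3\eta\delta. \tag{4.4}$$

### 4.2 Convergence with estimation errors

**Theorem 4.1.** *Assume (2.1) and a Poincaré inequality. Fix $0<\eta\le1/(8A)$ and caps satisfying*
$$2\le B_k\le B_{k-1}\le(1+\lambda A\eta^2)B_k,\qquad B_k=B\ \text{ for }k\ge k_0.$$
*Run (2.4) with $s_k=\alpha\eta/B_k$ and critics that are admissible for $B_k$, with errors $\delta_k$. Put $D_0=D_{B_0}(\mu_0)$, $s=\alpha\eta/B$ and $\mathcal E=\eta\sum_{k<K}\delta_k$. For every $K\ge k_0$,*
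$$D_B(\mu_K)\le e^{-\frac{(K-k_0)s}{4(\alpha+C_P)}}D_0+(1+\log B)\big[\beta_{B_0}(\mu_0)+20A\eta D_0+11\mathcal E\big].$$

**Remark 4.1.** Finite initial entropy suffices. Let $H_0=\max\{1,\mathrm{KL}(\mu_0\|\nu)\}$ and $0<\varepsilon\le1$. Take $B_0=e^{H_0/\varepsilon}$, so that $\beta_{B_0}(\mu_0)\le D_0/\log B_0\le\varepsilon$. Take $\eta=\varepsilon/(8AH_0)$ and lower the cap to $2$ as fast as allowed. Exact critics then give $\mathrm{TV}(\mu_K,\nu)^2=O(\varepsilon)$ with
$$K=O\big((1+\kappa\alpha)(1+C_P/\alpha)(H_0/\varepsilon)^3\big).$$
For a log-concave target and $\alpha\ge C_P$, this count depends only on $H_0/\varepsilon$.

### 4.3 Arbitrary targets and a sample error bound

Now let $\nu$ be any probability measure on the unit ball. Fix $0<\sigma\le1<\sigma_0$ and set
$$\ell=\log(\sigma_0/\sigma),\qquad \sigma_k=\sigma_0e^{-k\ell/K},\qquad \nu_k=\nu*N(0,\sigma_k^2I).$$

**Theorem 4.2.** *Let $K\ge8\ell\sqrt m$ and $\mu_0=N(0,\sigma_0^2I)$. In step $k$, use the target $\nu_{k+1}$, cap $2$, penalty $\sigma_{k+1}^2$, step $s_k=\sigma^2\sigma_{k+1}^2/32$, and an admissible critic with error $\delta_k$. Then*
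$$\mathrm{TV}\big(\mu_K,\nu*N(0,\sigma^2I)\big)^2\le\frac1{\sigma_0^2}+\frac{1280\,m\ell^2}{\sigma^2K}+\frac{\sigma^2}2\sum_{k<K}\delta_k.$$

Taking $\sigma_0=1/\varepsilon$ gives error $O(\varepsilon)$ with $K$ of order $m\ell^2/(\sigma^2\varepsilon^2)$, provided $\delta_k\le\varepsilon^4/(m\ell^2)$.

Let $d_{\rm BL}$ denote the distance defined by $1$-Lipschitz test functions bounded by $1$.

**Corollary 4.1.** *Suppose that, for some $d>2$ and every $0<t\le1$, the support of $\nu$ is covered by $(c_1/t)^d$ balls of radius $t$. Apply Theorem 4.2, with exact critics, to the empirical measure of $n\ge2$ independent observations. The parameters can be chosen so that*
$$K=O\big(m^2n^{4/d}\log^2(mn)\big),\qquad \mathbb E_{\rm sample}\,d_{\rm BL}(\mu_K,\nu)\le C(c_1,d)\,n^{-1/d}.$$

The generated distribution therefore inherits the intrinsic-dimension rate of the empirical measure, with a constant independent of $m$.

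## 5 Implementation

A capped step consists of two regressions and one update. Neither loss involves the target score.

- **Fit the ratio.** Choose $\hat g$ with values in $[0,B]$ to minimize $\mathbb E\hat g^2-2\int\hat g\,d\mu_k$.
- **Apply the gradient penalty.** Choose $R$ to minimize $\mathbb E[(R-\hat g)^2+\alpha|\nabla R|^2]$.
- **Move the particles.** Apply $\mathrm{id}-s_k\nabla R$.

For Theorem 4.2, the data are perturbed at the current noise level before both fits. The following bound relates $\delta$ to excess risks. Write $\|f\|_{(\alpha)}^2=\mathbb E[f^2+\alpha|\nabla f|^2]$.

**Proposition 5.1.** *Let $e_1$ and $e_2$ be the excess risks of the two fits, relative to all measurable $[0,B]$-valued functions and to $H^1(\nu)$, respectively. If $R$ is admissible and $\|R-\alpha LR-\hat g\|_{(\alpha)}\le\Lambda$, then*
$$\delta\le e_1^{1/2}+\Lambda^{1/2}e_2^{1/4}.$$
*If the second fit is exact, then $\delta\le e_1^{1/2}$, with no smoothness condition on $\hat g$.*

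## 6 Related work

The closest continuous-time result is due to Chewi et al. (2020), who prove exponential entropy decay for Laplacian-adjusted Wasserstein gradient descent. Their flow is the formal limit of (2.3)–(2.4) as $\alpha\to\infty$ and $s/\alpha\to0$. The first-order term in Lemma 4.1 is the resolvent version of their dissipation identity. Chizat et al. (2026) study kernel discrepancy flows on the torus, including Coulomb flows, for which a related maximum principle holds. Teolis and de Hoop (2026) study propagation of chaos for a Stein flow with a target-adapted Green–Bessel kernel. Stéphanovitch and Aamari (2026) obtain rates for continuous drifting flows.

In discrete time, the descent lemmas for Stein variational gradient descent use a smooth kernel to make each step invertible, and their rates concern a kernel Stein discrepancy (Liu, 2017; Korba et al., 2020). The stronger conclusions of He et al. (2022) and Chen et al. (2024) for regularized flows use regularity conditions on the evolving ratios. Roth et al. (2017) connect gradient penalties with noise injection, and Mescheder et al. (2018) prove local convergence of penalized GAN training.

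The argument in Proposition 3.1 is classical; see Cabré (2008) and, for weighted spaces, Wang and Zhang (2013). What is new here is its use in the descent inequality (3.4). Lemma A.1 adapts the maximal-function method of Ambrosio, Bruè and Trevisan (2018). Lemma A.2 is a form of partial balayage (Gustafsson and Sakai, 1994). We recall its use as a dimension-free substitute for the Calderón–Zygmund decomposition from work of Ouyang, Spector and Stockdale on Riesz transforms.

Decreasing instance noise goes back to Sønderby et al. (2017). The tracking argument for Theorem 4.2 parallels the analysis of annealed Langevin dynamics by Guo, Tao and Chen (2025). Diffusion models already have polynomial guarantees for general targets (Chen et al., 2023; Benton et al., 2024), as well as high-accuracy samplers (Gatmiry, Chen and Salim, 2026). We obtain guarantees of these kinds for EPT, and do not claim better complexity than diffusion models.

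## 7 Conclusion and future work

With a gradient penalty, the forward Euler steps of EPT converge globally, although the individual maps need not be invertible. For targets with a Lipschitz score and a Poincaré inequality, the step count is polylogarithmic in the accuracy and the initial ratio, with no further dependence on dimension.

Our results count transport steps and concern the law of a particle. They do not bound the cost of training a neural critic. Theorem 3.2 uses exact critics, while the results for inexact critics use a residual that is stronger than the excess risk in (2.2). Guarantees under that excess risk alone, and for other $f$-divergences, remain open.

## Appendix: Proofs

Below, $C$ denotes a universal constant that may change between occurrences. We use the following published facts. For (F2), (F3) and (F5), see Bakry, Gentil and Ledoux (2014, Chapters 3–5).

**(F1)** A continuous map in $W^{1,a}_{\rm loc}(\mathbb R^m;\mathbb R^m)$, $a>m$, is differentiable almost everywhere and satisfies the area formula (Marcus and Mizel, 1973).

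**(F2)** Under (2.1),
$$|\nabla P_tf|\le e^{\kappa t}P_t|\nabla f|,\qquad |\nabla P_tf|^2\le\Big(\kappa+\frac1{2t}\Big)\big(P_tf^2-(P_tf)^2\big).$$
The second inequality extends to vector-valued $f$ by summing over components.

The remaining facts are used only when $-I\preceq\nabla^2V\preceq I$.

**(F3)** By Wang's Harnack inequality, $P_tf(y)\le C(P_tf^{3/2}(x))^{2/3}$ for $f\ge0$ and $|x-y|^2\le t\le1$.

**(F4)** For $a\ge4/3$, $\|\sup_tP_t|f|\|_a\le C\|f\|_a$ (Stein, 1970). For $a\ge2$, $\|\nabla(1-L)^{-1/2}f\|_a\le Ca\|f\|_a$ (Bakry's theorem, with the constant of Carbonaro and Dragičević, 2013).

**(F5)** For $u$ in the $L^2$ domain of $L$, Bochner's formula gives $\|\nabla^2u\|_2^2\le\|Lu\|_2^2+\|\nabla u\|_2^2$. For $f\in H^1(\nu)$, the identity $\nabla L=(L-\nabla^2V)\nabla$ and Duhamel's formula give
$$\nabla P_tf=P_t\nabla f-\int_0^tP_{t-\tau}[\nabla^2V\,\nabla P_\tau f]\,d\tau.$$

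### A.1 Proofs of the descent inequalities in Section 3

**Proof of Lemma 3.1.** Pointwise maximization gives (3.1), with maximizers $g$ and $1_{\{r>B\}}$. Monotonicity and the two stated upper bounds follow from the first formula.

The generator of $D_2$ is $x\log x-x+1$ on $[0,2]$ and $x\log2-1$ beyond $2$. On both intervals it is at least $(\log2)(\sqrt x-1)^2$. Since $\mathrm{TV}^2\le\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, the lower bound in (3.2) follows. For the upper bound, use $x\log x-x+1\le(x-1)^2$ and $\mathbb E(g-1)^2=\mathrm{Var}\,g+\beta_B^2$.

Finally, put $\phi(y)=y\log y-y+1$. Then $D_B$ differs from $B\,\mathbb E\phi(g/B)$ by a constant. Since $\phi$ is convex and decreasing on $[0,1]$,
$$|\phi(y)-\phi(y')|\le\phi(0)-\phi(|y-y'|)\le2\sqrt{|y-y'|}.$$
Jensen's inequality and $\mathbb E|g-\tilde g|\le2\mathrm{TV}(\mu,\tilde\mu)$ give (3.3). ∎

**Proof of Proposition 3.1.** Consider the closed set
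$$\Gamma=\{x:\ u(x')\ge u(x)+\nabla u(x)\cdot(x'-x)-\tfrac12|x'-x|^2\ \text{ for all }x'\}.$$
For each $y$, the function $u(x)+|x-y|^2/2$ has a minimizer. This minimizer belongs to $\Gamma$ and satisfies $\mathcal T(x)=y$. Hence $\mathcal T(\Gamma)=\mathbb R^m$.

Almost everywhere on $\Gamma$, we have $I+\nabla^2u\succeq0$, and therefore $0\le\det\nabla\mathcal T\le e^{\Delta u}$. By (2.1),
$$p(\mathcal T)\le p\exp\big(-\nabla V\cdot\nabla u+\tfrac\kappa2|\nabla u|^2\big).$$
The area formula now gives
$$\mathbb E\psi\le\int_\Gamma\psi(\mathcal T)p(\mathcal T)\det\nabla\mathcal T\,dx\le\mathbb E[\psi(\mathcal T)e^h].\qquad∎$$

**Proof of Theorem 3.1.** Let $0\le\psi\le B$. Proposition 3.1, applied to $B-\psi$, gives
$$-\mathbb E\psi\le B\,\mathbb E[e^h-1]-\mathbb E[\psi(\mathcal T)e^h].$$
The measure $\mu-g\nu$ is nonnegative and has mass $\beta_B(\mu)$, so
$$\int\log\psi(\mathcal T)\,d\mu\le\mathbb E[g\log\psi(\mathcal T)]+\beta_B(\mu)\log B.$$
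Add these inequalities and use $g\log y-ye^h\le g\log g-g-gh$ for $y\ge0$. Taking the supremum in (3.1) proves (3.4).

For $0\le\psi\le1$, the same argument with $1-\psi$ gives
$$\int\psi(\mathcal T)\,d\mu-B\,\mathbb E\psi\le\beta_B(\mu)+\mathbb E[\psi(\mathcal T)(g-Be^h)]+B\,\mathbb E[e^h-1].$$
This proves (3.5). ∎

### A.2 Proofs for Sections 4 and 5

**Proof of Lemma 4.1.** (i) We have $0\le Gf\le B$ and $\alpha LGf=Gf-f$. A $[0,B]$-valued variable has variance at most $B^2/4$. Thus (F2) gives
$$\sqrt\alpha\,|\nabla Gf|\le\frac B2\int_0^\infty e^{-t}\Big(\kappa\alpha+\frac1{2t}\Big)^{1/2}dt\le\frac B2\big(\sqrt{\kappa\alpha}+\sqrt{\pi/2}\big)\le B\sqrt A.$$

(ii) Since $R$, $\nabla R$ and $LR$ are bounded, integration by parts with cutoffs gives $\mathbb E[LR]=0$ and $\mathbb E[RLR]=-\mathbb E|\nabla R|^2$. Also $|z|\le2B$, so
$$\mathbb Ez^2\le2B\delta. \tag{A.1}$$
Take $u=-sR$. Then $|Lu|\le\eta$ and $\frac\kappa2|\nabla u|^2\le A^2\eta^2/2\le1/128$. The inequality $e^h-1\le h+h^2$, valid for $|h|\le1$, yields
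$$B\,\mathbb E[e^h-1]\le B\,\mathbb E[2(Lu)^2+\kappa|\nabla u|^2]\le2A\eta\theta\mathcal I\le\theta\mathcal I/4. \tag{A.2}$$
Using $g=R-\alpha LR-z$, we obtain
$$\mathbb E[gh]\ge-\theta\,\mathbb E[g\,\alpha LR]=\theta\big(\mathcal I+\mathbb E[z\,\alpha LR]\big)\ge\tfrac34\theta\mathcal I-\theta\,\mathbb Ez^2.$$
Together with (3.4), (A.1) and (A.2), this proves (4.1). Next,
$$Be^h\ge B(1+Lu)=B+\eta(g+z-R)\ge g-\eta|z|,$$
because $g,R\le B$ and $\eta\le1$. Now (3.5) and (A.2) give (4.2).

(iii) The Poincaré and Cauchy–Schwarz inequalities give
$$\sqrt{\mathrm{Var}\,g}\le\sqrt{C_P}\|\nabla R\|_2+\|\alpha LR\|_2+\|z\|_2\le\sqrt{\mathcal I/\lambda}+\|z\|_2.$$
Squaring and using (A.1) proves (4.3). Substitute (4.3) and (3.2) into (4.1) to obtain (4.4). ∎

**Proof of Theorem 4.1.** Write $\theta_k=\eta/B_k$ and $g_k=r_k\wedge B_k$. Lowering the cap does not increase the capped entropy. Summing (4.1), and then using (4.3), therefore gives
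$$\sum_{k<K}\theta_k\mathcal I_k\le2D_0+4\mathcal E,\qquad \sum_{k<K}\theta_k\mathrm{Var}\,g_k\le\frac{4D_0+12\mathcal E}{\lambda}.$$
Since $\mathbb Eg_k\le1\le B_k/2$, Chebyshev's inequality gives
$$\beta_{B_k}(\mu_k)-\beta_{B_{k-1}}(\mu_k)\le(B_{k-1}-B_k)\,\nu(r_k>B_k)\le4\lambda A\eta\theta_k\mathrm{Var}\,g_k.$$
Add these increments to those in (4.2). As $A\eta\le1/8$, every $k<K$ satisfies
$$\beta_{B_k}(\mu_k)\le\bar\beta:=\beta_{B_0}(\mu_0)+20A\eta D_0+8\mathcal E.$$
Apply (4.1) before step $k_0$, and iterate (4.4) afterwards. Since $\theta_k\lambda=s/(\alpha+C_P)$ for $k\ge k_0$, we obtain
$$D_B(\mu_K)\le e^{-\frac{(K-k_0)s}{4(\alpha+C_P)}}D_0+(1+\log B)\bar\beta+3\mathcal E.$$
This implies the stated bound. ∎

**Proof of Theorem 4.2.** Fix $k$. Let $X\sim\nu$ and $Z\sim N(0,I)$ be independent, and put $Y=X+\sigma_{k+1}Z$. In this proof, $\mathbb E$ refers to their joint law. The potential of $\nu_{k+1}$ has Hessian
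$$\sigma_{k+1}^{-2}I-\sigma_{k+1}^{-4}\mathrm{Cov}(X\mid Y)\succeq-\sigma_{k+1}^{-4}I.$$
Thus $A\le2/\sigma^2$, and Lemma 4.1(ii) applies with $\eta=\sigma^2/16$ and $\theta=\sigma^2/32$.

Let $g$ be the capped ratio of $\mu_k$ to $\nu_{k+1}$. Put $\tau=e^{2\ell/K}-1\le4\ell/K$, and let $w$ be the density of $N(0,(1+\tau)I)$ with respect to $N(0,I)$. Using $g$ as a test function in (3.1) gives
$$D_2(\mu_k\|\nu_{k+1})-D_2(\mu_k\|\nu_k)\le\int g\,d(\nu_k-\nu_{k+1})=\mathbb E[g(Y)(w(Z)-1)].$$
Because $m\tau^2\le1/4$,
$$\mathbb E(w(Z)-1)^2=(1-\tau^2)^{-m/2}-1\le m\tau^2.$$
The variable $w(Z)-1$ is centered and independent of $X$, so we may subtract $\mathbb E[R_k(Y)\mid X]$ from $g(Y)$. The Gaussian Poincaré inequality in $Z$, with $\alpha=\sigma_{k+1}^2$, shows that
$$\|g(Y)-\mathbb E[R_k(Y)\mid X]\|_2\le\sqrt\alpha\|\nabla R_k\|_2+\|\alpha LR_k\|_2+\|z\|_2\le\sqrt{2\mathcal I}+\|z\|_2.$$
By (A.1), changing the target therefore costs at most
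$$\tau\sqrt m\big(\sqrt{2\mathcal I}+\|z\|_2\big)\le\frac{\theta\mathcal I}2+\frac{5m\tau^2}{4\theta}+2\eta\delta_k.$$
Adding (4.1) cancels the dissipation term:
$$D_2(\mu_{k+1}\|\nu_{k+1})\le D_2(\mu_k\|\nu_k)+\frac{40m\tau^2}{\sigma^2}+\frac{\sigma^2\delta_k}4.$$
Convexity of relative entropy gives $D_2(\mu_0\|\nu_0)\le1/(2\sigma_0^2)$. Sum over $k$ and apply (3.2). ∎

**Proof of Corollary 4.1.** Let $\hat\nu$ be the empirical measure. Take $\varepsilon=n^{-1/d}$, $\sigma=\varepsilon/\sqrt m$, $\sigma_0=1/\varepsilon$ and $K=\lceil64m^2(1+\ell)^2/\varepsilon^4\rceil$. By Theorem 4.2,
$$d_{\rm BL}(\mu_K,\hat\nu)\le2\mathrm{TV}\big(\mu_K,\hat\nu*N(0,\sigma^2I)\big)+\sigma\sqrt m\le C\varepsilon.$$
Under the covering assumption, Dudley (1969) gives $\mathbb E_{\rm sample}d_{\rm BL}(\hat\nu,\nu)\le C(c_1,d)n^{-1/d}$. The triangle inequality finishes the proof. ∎

**Proof of Proposition 5.1.** Expanding the losses gives
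$$e_1=\|\hat g-g\|_2^2+2\int(B-\hat g)\,d(\mu_k-g\nu)\ge\|\hat g-g\|_2^2,\qquad e_2=\|R-G\hat g\|_{(\alpha)}^2.$$
Put $z'=(1-\alpha L)(R-G\hat g)$. Integration by parts gives
$$\|z'\|_2^2=\langle R-G\hat g,z'\rangle_{(\alpha)}\le\Lambda\sqrt{e_2}.$$
Both claims follow from $z=z'+\hat g-g$. ∎

### A.3 Proof of Theorem 3.2

Rescaling space by $\sqrt\kappa$ multiplies $\alpha$, $s_k$ and $C_P$ by $\kappa$, and preserves the iteration and total variation. We may therefore assume $\kappa=1$. Put $\rho=1+C_P$.

We need two lemmas. The first controls the steps produced by a bounded ratio outside a very small set. The second replaces the excess mass by a bounded density.

**Lemma A.1.** *Let $u=Gf$ with $f$ bounded, and define*
$$\mathcal Mu=\sup_{t>0}\big(P_t(|\nabla u|+|\nabla^2u|)^{3/2}\big)^{2/3}.$$
*Then $|\nabla u|+|\nabla^2u|\le\mathcal Mu$ almost everywhere. For $a\ge2$,*
$$\|\mathcal Mu\|_2^2\le C\rho\|Lu\|_2^2,\qquad \|\mathcal Mu\|_a\le C\rho a^{7/2}\|Lu\|_\infty. \tag{A.3}$$
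*For all $x,y$ with $0<|x-y|\le1$,*
$$|\nabla u(x)-\nabla u(y)|\le C\big(\|Lu\|_\infty+\mathcal Mu(x)\big)|x-y|. \tag{A.4}$$

**Proof.** The first assertion follows by letting $t\to0$ along a subsequence. By the maximal inequality in (F4), it suffices to prove (A.3) with $|\nabla u|+|\nabla^2u|$ in place of $\mathcal Mu$. Subtract a constant so that $\mathbb Eu=0$. The Poincaré inequality gives $\|\nabla u\|_2^2\le C_P\|Lu\|_2^2$, and (F5) then proves the $L^2$ bound.

For the $L^a$ bound, interpolation gives $\|P_tLu\|_a\le e^{-2t/(aC_P)}\|Lu\|_\infty$. Since $u=-\int_0^\infty P_tLu\,dt$, the function $F=u-Lu$ satisfies
$$\|F\|_a\le a\rho\|Lu\|_\infty.$$
Let
$$N=(1-L)^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}P_t\,dt,\qquad w=NF,$$
so that $u=Nw$. Then $\|w\|_a\le\|F\|_a$, and (F4) gives $\|\nabla w\|_a+\|\nabla u\|_a\le Ca\|F\|_a$.

If $\xi$ is a standard Gaussian vector, then $|\nabla N\nabla w|^a\le\mathbb E_\xi|\nabla N(\xi\cdot\nabla w)|^a$. Integrating, and using (F4) and Gaussian moments, gives
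$$\|\nabla N\nabla w\|_a\le Ca^{3/2}\|\nabla w\|_a\le Ca^{5/2}\|F\|_a.$$
By (F5),
$$N\nabla w-\nabla u=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t}\int_0^tP_{t-\tau}[\nabla^2V\,\nabla P_\tau w]\,d\tau\,dt.$$
Two applications of the second inequality in (F2) bound the $L^a$ norm of the gradient of this expression by
$$C\|w\|_a\int_0^\infty t^{-1/2}e^{-t}\int_0^t\big(1+(t-\tau)^{-1/2}\big)\big(1+\tau^{-1/2}\big)\,d\tau\,dt\le C\|F\|_a.$$
This proves (A.3).

For (A.4), put $t=|x-y|^2$. On the segment from $x$ to $y$, (F3) gives $P_t(|\nabla u|+|\nabla^2u|)\le C\mathcal Mu(x)$. On the same segment, (F2) and (F5) give
$$|\nabla u-\nabla P_tu|\le\int_0^t|\nabla P_\tau Lu|\,d\tau\le C\sqrt t\,\|Lu\|_\infty,$$
$$|\nabla P_tu-P_t\nabla u|\le te^tP_t|\nabla u|\le Ct\,\mathcal Mu(x).$$
Finally, the derivative of $P_t\nabla u$ has operator norm at most $e^tP_t|\nabla^2u|\le C\mathcal Mu(x)$ there. These three bounds imply (A.4). ∎

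**Lemma A.2.** *Let $b$ be a nonnegative measure of finite mass $\beta$, and let $H>0$. There is a function $0\le f\le H$ with $\mathbb Ef\le\beta$ such that $\nabla Gb=\nabla Gf$ almost everywhere on $\{f<H\}$. The exceptional set satisfies $\nu(f=H)\le\beta/H$.*

**Proof.** Minimize $\frac12\mathbb E[fGf]-\mathbb E[fGb]$ over $0\le f\le H$. A minimizer exists by weak-* compactness and lower semicontinuity, since $G$ is positive semidefinite on $L^2$ and $Gb\in L^1$. Put $W=Gb-Gf$. The optimality conditions say that, almost everywhere, $f=H$ on $\{W>0\}$ and $f=0$ on $\{W<0\}$.

We claim that the bounded function $\chi=(-W)_+$ vanishes. Put $U_t=e^{-t}P_{\alpha t}$. Since $U_tGb\le Gb$ and $Gf-U_tGf=\int_0^tU_\tau f\,d\tau$, we have
$$-W\le U_t\chi+\int_0^tU_\tau f\,d\tau.$$
Multiply by $\chi$ and integrate to obtain
$$(1-e^{-t})\|\chi\|_2^2\le\int_0^t\mathbb E[\chi U_\tau f]\,d\tau.$$
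Dividing by $t$ and letting $t\to0$ gives $\|\chi\|_2^2\le\mathbb E[\chi f]=0$.

Thus $W\ge0$, so $\mathbb Ef=\mathbb EGf\le\beta$ and $W=0$ on $\{f<H\}$. The gradient of a $W^{1,1}_{\rm loc}$ function vanishes almost everywhere on its zero set. Markov's inequality gives the last assertion. ∎

**Proof of Theorem 3.2.** Put $B_k=\max\{2,Me^{-\eta k/8}\}$ and $\beta_k=\beta_{B_k}(\mu_k)$. Then $\beta_0=0$. Fix a universal $0<c\le1/4$ such that $4c$ times the constant in (A.4) is less than $1$. All constants below are independent of $C_0$, which we take sufficiently large. In particular, $\eta\le c^2$ and $K\le Q^{10}$.

*Step 1: decomposition of one Euler step.* Fix $k$ and abbreviate $B=B_k$, $\beta=\beta_k$, $g=r_k\wedge B$ and $\theta=\eta/B$. Apply Lemma A.2 to $b=\mu_k-g\nu$ with $H=c/\theta$, obtaining $f$. Define
$$u_1=-s_kGg,\qquad u_2=-s_kGf,\qquad u=u_1+u_2,\qquad \widetilde{\mathcal T}=\mathrm{id}+\nabla u.$$
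Then $\mathcal T_k=\widetilde{\mathcal T}$ almost everywhere on $\{f<H\}$. Since $Lu_1=\theta(g-Gg)$ and $Lu_2=\theta(f-Gf)$,
$$\|Lu_1\|_\infty\le\eta,\qquad \|Lu_2\|_\infty\le c,\qquad \|Lu_2\|_2^2\le\theta^2H\beta=c\theta\beta.$$
Let
$$S=\{f<H,\ \ \mathcal Mu_1\le\sqrt\eta/4,\ \ \mathcal Mu_2\le c,\ \ Gg\le3B/4\},$$
with the null sets on which the preceding almost-everywhere statements fail removed.

By Lemma A.2 and the first bound in (A.3), the first and third conditions fail with total probability at most $C\rho\theta\beta$. By the second bound in (A.3), with $a=Q$, the second condition fails with probability at most
$$(C\rho Q^{7/2}\sqrt\eta)^Q=(C\rho/Q)^Q\le e^{-Q}.$$
For the fourth condition, split (2.3) at $t=1/8$. Since $\mathbb Eg\le B/2$,
$$Gg\le\frac{5B}8+|v|,\qquad v=\int_{1/8}^\infty e^{-t}(P_{\alpha t}g-\mathbb Eg)\,dt.$$
The Poincaré inequality gives $\|v\|_2\le Be^{-\alpha/(8C_P)}=Be^{-Q/2}$, so $\nu(|v|>B/8)\le64e^{-Q}$. Altogether,
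$$\nu(S^c)\le C\rho\theta\beta+65e^{-Q}. \tag{A.5}$$

*Step 2: the excess mass.* We have $\|Lu\|_\infty\le2c$, and $\mathcal Mu\le\mathcal Mu_1+\mathcal Mu_2\le2c$ on $S$. If $x,y\in S$ have the same image under $\widetilde{\mathcal T}$, then
$$|x-y|=|\nabla u(x)-\nabla u(y)|\le4c\le1.$$
By (A.4) and the choice of $c$, this forces $x=y$. Thus $\widetilde{\mathcal T}$ is injective on $S$.

Put $J=p(\widetilde{\mathcal T})\det\nabla\widetilde{\mathcal T}/p$. Use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, together with $\nabla^2V\preceq I$. On $S$, this gives
$$\log J\ge Lu-(\mathcal Mu)^2\ge\frac\eta8-\theta(B-g)-\theta Gf-2(\mathcal Mu_2)^2.$$
Since $B_{k+1}\ge Be^{-\eta/8}$ and $e^t\ge1+t$, it follows that
$$B_{k+1}J\ge g-\eta Gf-2B(\mathcal Mu_2)^2\quad\text{on }S. \tag{A.6}$$
For $0\le\psi\le1$, injectivity and the area formula give $\mathbb E\psi\ge\mathbb E[1_SJ\psi(\widetilde{\mathcal T})]$. Also,
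$$\int\psi\,d\mu_{k+1}\le\beta+B\nu(S^c)+\mathbb E[1_Sg\,\psi(\widetilde{\mathcal T})].$$
Combining these with (3.1), and then using (A.3), (A.5) and (A.6), we obtain
$$\beta_{k+1}\le\beta+B\nu(S^c)+\mathbb E[1_S(g-B_{k+1}J)_+]\le(1+C\rho\eta)\beta_k+65Me^{-Q}.$$
Now $\rho\eta K\le101Q/C_0$ and $\log M\le Q/C_0$. For large $C_0$, iteration therefore gives
$$\beta_k\le65MKe^{C\rho\eta K-Q}\le e^{-Q/2}\qquad(0\le k\le K). \tag{A.7}$$

*Step 3: entropy contraction.* Let $k_0=\lceil8\eta^{-1}\log M\rceil$ and $k_0\le k<K$. Then $B_k=2$ and $s_k/\alpha=\eta/2$. Put $g=r_k\wedge2$, and apply Lemma A.2 to $\mu_k-g\nu$, this time with $H=2$.

The critic $\widetilde R=G(g+f)$ is admissible for the cap $4$. Its error satisfies
$$\delta=\mathbb E|g+f-r_k\wedge4|\le\mathbb Ef+\mathbb E[r_k\wedge4-g]\le2\beta_k.$$
Its Euler map differs from $\mathcal T_k$ on a set of $\mu_k$-measure at most $\beta_k+2\nu(f=2)\le2\beta_k$. Hence the two pushforwards are within total variation $2\beta_k$.

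We have $\lambda\ge1/2$ and $A=1+\alpha\le Q^2$, so $2\eta\le1/(8A)$. Apply (4.4) to $\widetilde R$, noting that $\beta_4(\mu_k)\le\beta_2(\mu_k)$. Transfer the result to $\mu_{k+1}$ by (3.3). With (A.7), this yields
$$D_4(\mu_{k+1})\le(1-\eta/16)D_4(\mu_k)+Ce^{-Q/4}.$$
Finally, $D_4\le3$ and $K-k_0\ge80\eta^{-1}\log(M/\varepsilon)$. Therefore
$$D_4(\mu_K)\le3(\varepsilon/M)^5+CQ^9e^{-Q/4}\le\varepsilon^2/2$$
for sufficiently large $C_0$. By (3.2), $\mathrm{TV}(\mu_K,\nu)\le\varepsilon$. ∎
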